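# Bounding the Diversity of Phylogenies under the Nodal Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods for computing diverse solutions in Answer Set Programming take a number $n$ of solutions and a distance $k$ as input. We ask which pairs $(n,k)$ are feasible at all when the solutions are rooted binary phylogenies on $l$ taxa and every two of them must have nodal distance at least $k$. We show that two most diverse phylogenies are at distance $l^3/6-l^2\log_2 l+O(l^2)$. For $n$ phylogenies and $l\ge n^3$, the best possible value of $k$ is $\big(\frac{2}{15}+\frac{1}{60n}+O(n^{-10/9})\big)l^3$. The number of diverse phylogenies has a sharp threshold. For small fixed $\varepsilon>0$ and large $l$, it is exponential in $l$ at $k=(\frac2{15}-\varepsilon)l^3$, and only about $1/(60\varepsilon)$ at $k=(\frac2{15}+\varepsilon)l^3$. If only caterpillars are allowed, the best value of $k$ for two or for three phylogenies is asymptotically $(\sqrt2-1)l^3/3$. The upper bounds hold for every reconstruction problem on $l$ taxa. The lower bounds concern the case where every phylogeny is a solution.

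## 1 Introduction

A phylogeny reconstruction problem often has many acceptable solutions, and an expert may prefer to see a few that differ as much as possible. Eiter et al. (2011) introduced offline and online methods for this task in Answer Set Programming (ASP). They applied them to Indo-European languages, comparing phylogenies by, among other measures, the nodal distance. Their methods search for $n$ phylogenies at pairwise distance at least $k$. We study for which $n$ and $k$ such phylogenies exist. The question arises in at least three places.

**Choosing the parameters.** A request for $n$ diverse phylogenies can fail because the data exclude them, or because no $n$ trees are that far apart. Only the first kind of failure says something about the data.

**Bounding the search.** Most diverse solutions are found by binary search on $k$, which needs an upper bound. For $l$ taxa and an empty partial phylogeny, the upper bound function of Eiter et al. has value $l\binom l2$. One would like to know the true maximum.

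**Clustering.** The offline method looks for a clique in a graph of solutions. Its cost depends on how large such a clique can be.

We obtain the following results.

- We determine the largest nodal distance between two phylogenies up to $O(l^2)$. It is $l^3/6-l^2\log_2l+O(l^2)$ (Section 4, Theorem 1).
- We show that, for $l\ge n^3$, the diversity of $n$ most diverse phylogenies is $\big(\frac2{15}+\frac1{60n}+O(n^{-10/9})\big)l^3$ (Theorem 2).
- We show that the largest number of $k$-diverse phylogenies drops from exponential to bounded at $k=\frac2{15}l^3$. We also determine its logarithm up to $O(l)$ for $l^2\le k\le l^3$ (Theorem 3).
- We find, asymptotically, the two and the three most diverse caterpillars. They come from projecting points of a sphere onto orthogonal axes (Theorem 4).
- For the upper bounds we prove two inequalities about trees, one on sums of four cuts and one on the dispersion of distances (Section 5).

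Largest distances have been studied for other measures on phylogenies, such as the quartet distance (Alon et al. 2016; Pachter 2026) and the cophenetic distances (Cardona et al. 2013). For the nodal distance, we know of no earlier determination of the leading constant, even for two phylogenies. Section 6 discusses this work and the origins of our techniques.

## 2 Phylogenies and the Nodal Distance

**Phylogenies.** Let $L$ be a set of $l\ge3$ taxa. A *phylogeny* is a rooted tree with leaf set $L$ in which every internal vertex has exactly two children. A *caterpillar* is a phylogeny of the form $((\cdots((x_1,x_2),x_3),\dots),x_l)$.

**Distances.** Let $\mathit{ND}_P(x,y)$ be the number of edges between the leaves $x$ and $y$ in $P$. The *nodal distance* of two phylogenies (Williams and Clifford 1971; Bluis and Shin 2003) is
$$D(P,P')=\sum_{\{x,y\}}\big|\mathit{ND}_P(x,y)-\mathit{ND}_{P'}(x,y)\big| .$$
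The sum ranges over unordered pairs of distinct taxa. Eiter et al. denote this distance by $D_n$. A set of phylogenies is *$k$-diverse* if every two distinct members are at distance at least $k$.

**Example 1.** Let $P=(((a,b),c),d)$ and $P'=((a,d),(b,c))$.

| Pair | $ab$ | $ac$ | $ad$ | $bc$ | $bd$ | $cd$ |
|---|---|---|---|---|---|---|
| Distance in $P$ | 2 | 3 | 4 | 3 | 4 | 3 |
| Distance in $P'$ | 4 | 4 | 2 | 2 | 4 | 4 |

Hence $D(P,P')=7$.

Logarithms written $\log$ are to base 2. Constants in $O(\cdot)$ are absolute unless stated otherwise.

## 3 Extremal Problems

Fixing one of the parameters $n$ and $k$ and maximizing the other gives two problems.

> **LARGEST DIVERSITY.** Given $n\ge2$ and $l$, find the largest value $K(n,l)$ of $k$ for which a $k$-diverse set of $n$ phylogenies on $l$ taxa exists.

> **LARGEST DIVERSE SET.** Given $k>0$ and $l$, find the largest size $N(k,l)$ of a $k$-diverse set of phylogenies on $l$ taxa.

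For any ASP program whose solutions are phylogenies on $L$, the problem $n$ $k$-DIVERSE PHYLOGENIES of Eiter et al. has a negative answer whenever $k>K(n,l)$. For the program that generates all phylogenies, the answer is positive whenever $k\le K(n,l)$.

## 4 Diversity Results

Table 1 shows how $N(k,l)$ depends on $k$. We state each result with an outline of its argument. Full proofs are in Appendix A.

**Table 1.** Largest $k$-diverse sets, for small fixed $\varepsilon>0$ and large $l$.

| # | Distance $k$ | $N(k,l)$ |
|---|---|---|
| 1 | $l^2\le k\le l^3$ | $(l^3/k)^l\,2^{O(l)}$ |
| 2 | $k=(\frac2{15}-\varepsilon)l^3$ | $2^{\Theta(l)}$ |
| 3 | $k=(\frac2{15}+\varepsilon)l^3$ | $(1+O(\varepsilon^{1/9}))/(60\varepsilon)$ |
| 4 | $k\ge\frac16l^3$ | $1$ |

**Theorem 1.** *We have*
$$K(2,l)=\tfrac16l^3-l^2\log l+O(l^2).$$
*Moreover, $K(2,l)\le\binom{l+1}3+2(l-1)^2$ for every $l$.*

A caterpillar and a balanced phylogeny give the lower bound. For the upper bound, we write each tree metric as a sum of cuts and compare two cuts of one tree with two cuts of the other. The cases of near equality give the second term.

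**Theorem 2.** *For all $n\ge2$ and $l\ge n^3$,*
$$K(n,l)=\Big(\frac2{15}+\frac1{60n}+O(n^{-10/9})\Big)l^3 .$$

Independent random caterpillars give the term $\frac2{15}$. The term $\frac1{60n}$ is gained by placing each taxon in a different region of each caterpillar.

A bound on average distances alone cannot give the upper bound. A large family with five sixths random caterpillars and one sixth balanced trees has average distance about $\frac5{36}l^3$, which exceeds $\frac2{15}l^3$. We first show that all but a bounded number of trees in a highly diverse set are close to caterpillars, and then average over those.

**Theorem 3.**

*(a) For $l^2\le k\le l^3$, we have $\log N(k,l)=l\log(l^3/k)+O(l)$.*

*(b) For fixed $0<\varepsilon<\frac2{15}$, we have $N\big((\frac2{15}-\varepsilon)l^3,l\big)=2^{\Theta(l)}$ as $l\to\infty$, with constants depending on $\varepsilon$.*

*(c) For all sufficiently small $\varepsilon>0$ and all $l\ge\varepsilon^{-3}$,*
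$$N\big((\tfrac2{15}+\varepsilon)l^3,l\big)=\frac{1+O(\varepsilon^{1/9})}{60\,\varepsilon}.$$

Part (a) is a counting argument, part (b) uses random caterpillars, and part (c) inverts Theorem 2.

**Theorem 4.** *For $n=2$ and for $n=3$, the largest $k$ for which $n$ $k$-diverse caterpillars exist is $\frac{\sqrt2-1}3l^3+O(l^{5/2})$. Furthermore, $K(3,l)\ge K(4,l)\ge\frac{\sqrt2-1}3l^3-O(l^{5/2})$ for $l\ge4$.*

For the construction, we place the taxa at random on a sphere and order them by each of the three coordinates. The constant $0.1380\ldots$ exceeds the value $0.1333\ldots$ of independent random orders.

**Discussion.** Theorem 1 reduces the initial range $l\binom l2$ of the binary search by a factor that tends to three. No bound that depends only on $l$ can do asymptotically better.

Now fix $\varepsilon>0$ and let $k\ge(\frac2{15}+\varepsilon)l^3$. By Theorem 3(c), the size of a $k$-diverse set is bounded in terms of $\varepsilon$ alone, whatever the program and the number of taxa. In this range, the clique step of the offline method can be done by exhaustive search in time polynomial in the number of computed phylogenies, even when $n$ is part of the input.

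Apart from the explicit bound in Theorem 1, these results are asymptotic. They do not predict the values observed on small datasets.

## 5 Bounding Distances between Trees

### 5.1 Skeletons

A *tree on $L$* is a tree whose whole vertex set is $L$. Its distance function is $d_T$. For a function $w$ on unordered pairs, let $\|w\|_1=\sum_{\{x,y\}}|w(x,y)|$. Put
$$D(T,T')=\|d_T-d_{T'}\|_1,\qquad W(T)=\|d_T\|_1 .$$
A path has $W=\binom{l+1}3$.

Draw a phylogeny $P$ in the plane, with leaves $x_1,\dots,x_l$ from left to right. Each internal vertex is the lowest common ancestor of $x_i$ and $x_{i+1}$ for exactly one $i$. Delete the leaves, name that vertex $x_i$, and attach a new vertex $x_l$ above the root. The resulting tree $\hat P$ on $L$ is a *skeleton* of $P$.

**Proposition 1.** *A skeleton has maximum degree at most three. The caterpillar $((\cdots(x_1,x_2),\dots),x_l)$ has the path $x_1,\dots,x_l$ as a skeleton. Moreover $\|\mathit{ND}_P-2-d_{\hat P}\|_1\le(l-1)^2$, and hence*
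$$|D(P,P')-D(\hat P,\hat P')|\le2(l-1)^2 .$$

**Example 2.** The phylogenies of Example 1, drawn as written, have as skeletons the path $a,b,c,d$ and the star with center $d$.

### 5.2 Comparing Four Cuts

For $A\subseteq L$, let $\delta_A(x,y)$ be $1$ if exactly one of $x,y$ lies in $A$, and $0$ otherwise. Thus $\|\delta_A\|_1=|A|(l-|A|)$. Put $\sigma=\lceil l/2\rceil$ and $\beta=l^{-1/8}$.

**Proposition 2.** *For every tree $T$ on $L$ there are sets $A_j,B_j\subseteq L$, for $1\le j\le\lfloor l/2\rfloor$, such that*
$$A_j\cap B_j=\emptyset,\qquad|A_j|\le j,\qquad|B_j|\le\sigma-j,\qquad d_T=\sum_j(\delta_{A_j}+\delta_{B_j}).$$

**Proposition 3.** *Let $s,r\ge0$ be integers with $s+r=\sigma$. Suppose that $A\cap B=A'\cap B'=\emptyset$, that $|A|,|A'|\le s$, and that $|B|,|B'|\le r$. Let $w=\delta_A+\delta_B-\delta_{A'}-\delta_{B'}$, and call $s(l-s)+r(l-r)-\|w\|_1$ its* slack.

*(a) The slack is nonnegative.*

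*(b) Suppose that $l$ is large, $s,r\ge\beta l$, and the slack is at most $\beta^6l^2$. Then one of the following holds:*

- *$w$ is* positive: *$|A'|+|B'|=O(\beta^2l)$, and $w>0$ on at least $\frac12\binom l2+\frac15\beta l^2$ pairs;*
- *$w$ is* negative: *$|A|+|B|=O(\beta^2l)$, and $w<0$ on at least that many pairs.*

### 5.3 Dispersion of Distances

For a tree $T$ on $L$, let $\rho_T=d_T(x,y)/l$, where $x,y\in L$ are independent and uniform. Then $\mathbb E|\rho_T-\rho_{T'}|=2D(T,T')/l^3$. Define
$$G_T(t)=\Pr[\rho_T>t],\qquad V(T)=\int_0^1G_T(1-G_T)\,dt,\qquad\theta(T)=\frac13-\mathbb E\rho_T+\frac1l .$$
The number $V(T)$ measures the spread of the distances in $T$, and $\theta(T)$ measures how far $T$ is from a path.

Let $\tau(T)$ count the triples of vertices that lie on no common path. Counting the interior vertices of all paths gives $W(T)=\binom l2+\binom l3-\tau(T)$ (Doyle and Graver 1977). Consequently
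$$W(T)\le\binom{l+1}3,\qquad\theta(T)\ge\frac{2\tau(T)}{l^3}+\frac1l. \tag{1}$$

**Proposition 4.** *There is an absolute constant $c>0$ such that every tree $T$ on $L$ satisfies $V(T)\le\frac2{15}-c\,\theta(T)+O(1/l)$.*

**Proposition 5.** *For every tree $T$ on $L$, with $\theta=\theta(T)$, there is a path $Q$ on $L$ such that*
$$\max|\rho_T-\rho_Q|=O(\theta^{1/3}),\qquad\mathbb E(\rho_T-\rho_Q)^2=O(\theta^{4/3}),\qquad\int_0^1(G_T-G_Q)^2=O(\theta^{4/3}).$$

### 5.4 Sampling Caterpillars

**Proposition 6.** *Let $n\ge2$, and let $X=(X_1,\dots,X_n)$ be a random vector whose coordinates are each uniform on $[0,1]$. Let $X'$ be an independent copy. Suppose that*
$$\mathbb E\,\big||X_i-X_i'|-|X_j-X_j'|\big|\ge\lambda\qquad\text{for all }i\ne j.$$
*Then there are caterpillars $P_1,\dots,P_n$ on $L$ with pairwise distances at least $\big(\lambda/2-O(\sqrt{(\log n)/l})\big)l^3$.*

We also need three constants. For independent uniform $Y_1,\dots,Y_4\in[0,1]$,
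$$\mathbb E|Y_1-Y_2|=\tfrac13,\quad\mathbb E\big||Y_1-Y_2|-|Y_3-Y_4|\big|=\tfrac4{15},\quad\mathbb E\big||Y_1-Y_2|-|Y_1-Y_3|\big|=\tfrac14. \tag{2}$$
The first two follow from $\Pr[|Y_1-Y_2|>t]=(1-t)^2$. For the third, if $Y_1$ is the least or greatest of the three points, the quantity is one spacing, which has mean $\frac14$. Otherwise $Y_1$ splits the range of the three points uniformly. That range has mean $\frac12$, so the two parts differ by $\frac14$ on average.

## 6 Related Work

**Related Work in Declarative Problem Solving.** Hebrard et al. (2005) study diverse solutions in constraint programming, and Eiter et al. (2011) study them in ASP. Both give complexity results and search methods for a given instance. Our bounds concern the space of all phylogenies, so they apply to every instance and method.

**Related Work in Phylogenetics.** Steel and Penny (1993) study distributions of tree distances on random trees, including the Euclidean variant of the nodal distance. Cardona et al. (2010) extend nodal distances to nonbinary rooted trees. Cardona et al. (2013) show that the largest $\ell_1$ cophenetic distance has order $l^3$, without determining a constant.

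The closest analogue of Theorem 1 concerns the quartet distance. Bandelt and Dress (1986) conjectured that its maximum is asymptotically attained by a random relabeling. Alon et al. (2016) proved this for caterpillars, and Pachter (2026) proved it in general. The nodal distance behaves differently. By Theorems 1 and 4, the constants for random caterpillars, extremal caterpillars and extremal phylogenies are all distinct. The random constant reappears as the threshold in Theorem 3.

**Related Work in Graph Theory.** For two labelings of one graph, the sum $D$ is the *total relative displacement* of Chartrand et al. (1999). Aitken (1999) determined its least positive value for paths. The proof of Theorem 4 gives its largest value for paths, asymptotically. We have not found that value in the literature.

**Origins of the Techniques.** The averaging in Theorem 2 follows Plotkin (1960), and the greedy packing in Theorem 3 follows Gilbert (1952). The Hilbert space representation of $|a-b|$ is classical (Schoenberg 1938). Double centering is used as in distance covariance (Székely et al. 2007).

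The construction for Theorem 2 is Latin hypercube sampling (McKay et al. 1979). Theorem 4 uses Glasser's (1962) inequality between mean difference and variance. The permutations obtained there from a sphere also arise in random sorting networks (Angel et al. 2007).

## 7 Conclusion

We have determined, asymptotically, how far apart two phylogenies can be under the nodal distance and how far apart many can be. The leading constants are $\frac16$ and $\frac2{15}$. Between them only boundedly many diverse phylogenies exist, and below $\frac2{15}$ there are exponentially many.

We have not determined the leading constant of $K(n,l)$ for any individual $n\ge3$. In particular, we do not know whether the construction of Theorem 4 is optimal among all phylogenies for $n=3$ or $n=4$. The same questions can be asked for the descendant distance of Eiter et al.

## Appendix A Proofs of Theorems

We derive the theorems from the propositions, and then prove the propositions independently of the theorems.

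### Proof of Theorem 1

*Lower bound.* By Proposition 1, the leaf distances of a caterpillar sum to $\binom{l+1}3+O(l^2)$. Those of a phylogeny of height $\lceil\log l\rceil$ sum to at most $l^2\lceil\log l\rceil$. The nodal distance is at least the difference of these sums.

*Explicit upper bound.* Let $T,T'$ be skeletons of two phylogenies. Apply Proposition 2 to both, and put $w_j=\delta_{A_j}+\delta_{B_j}-\delta_{A_j'}-\delta_{B_j'}$. Proposition 3(a), with $s=j$ and $r=\sigma-j$, gives
$$D(T,T')=\Big\|\sum_jw_j\Big\|_1\le\sum_j\|w_j\|_1\le\sum_{i=1}^{l-1}i(l-i)=\binom{l+1}3. \tag{3}$$
Here we used $r(l-r)=i(l-i)$ for $i=j+\lfloor l/2\rfloor$. Proposition 1 now gives the explicit bound.

*Second term.* By Proposition 1, it suffices to show $D(T,T')\le\binom{l+1}3-l^2\log l+O(l^2)$. We may assume that $l$ is large and that
$$D(T,T')\ge\binom{l+1}3-l^2\log l. \tag{4}$$

By (3), the slacks of the $w_j$ sum to at most $l^2\log l$. Hence at most $\beta^{-6}\log l=O(\beta l)$ of them exceed $\beta^6l^2$. Also, only $O(\beta l)$ indices have $\min(j,\sigma-j)<\beta l$. By Proposition 3(b), every other $w_j$ is positive or negative.

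A positive $w_i$ and a negative $w_j$ have opposite signs on at least $\frac25\beta l^2$ pairs. Their values are integers, so
$$\|w_i+w_j\|_1\le\|w_i\|_1+\|w_j\|_1-\tfrac45\beta l^2 .$$
Match positive terms with negative terms in (3). By (4), one of the two kinds occurs only $O(\beta^{-1}\log l)=O(\beta l)$ times. Exchanging $T$ and $T'$ if necessary, assume that this is the negative kind.

Then $|A_j'|+|B_j'|=O(\beta^2l)$ for all but $O(\beta l)$ indices, so $W(T')=O(\beta l^3)$. This has two consequences.

- The diameter $m'$ of $T'$ is $O(\beta^{1/3}l)$, since $W(T')\ge\binom{m'+2}3$.
- We have $\theta(T)=O(\beta)$, since $W(T)\ge D(T,T')-W(T')$.

By Proposition 5, every vertex therefore has $O(\beta^{1/3}l)$ vertices within distance $m'$ in $T$.

Choose $o\in L$ with $\sum_xd_{T'}(x,o)\le2W(T')/l$. Writing $a_+=\max(a,0)$, we get
$$\|(d_{T'}-d_T)_+\|_1\le\sum_{\{x,y\}:\,d_T(x,y)<m'}\big(d_{T'}(x,o)+d_{T'}(y,o)\big)=O(\beta^{1/3})\,W(T').$$
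Together with (1), this yields
$$D(T,T')=W(T)-W(T')+2\|(d_{T'}-d_T)_+\|_1\le\binom{l+1}3-\big(1-O(l^{-1/24})\big)W(T'). \tag{5}$$

It remains to bound $W(T')$ from below. Root $T'$ at a leaf, so that each vertex has at most two children. A path of length $t$, traversed from a deepest end, makes $t-b$ upward steps and then $b\le t/2$ downward steps. So there are at most $l\sum_{b\le t/2}2^b\le2l\,2^{t/2}$ such paths, and at most $7l\,2^{t/2}$ pairs at distance at most $t$. Hence
$$W(T')\ge\sum_{0\le t\le2\log l}\Big(\binom l2-7l\,2^{t/2}\Big)\ge l^2\log l-O(l^2).$$
Substituting this into (5) completes the proof. ∎

### Proof of Theorem 2

Since $0\le K(n,l)\le l^3$, we may assume that $n$, and hence $l$, is large.

*Lower bound.* Let $\varphi$ be a uniform random permutation of $\{1,\dots,n\}$. Let $Y_1,\dots,Y_n$ be uniform on $[0,1]$, independent of each other and of $\varphi$. Each $X_i=(\varphi(i)-Y_i)/n$ is uniform on $[0,1]$.

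For $i\neq j$, the law of $(X_i,X_j)$ is $\mu=(n\mu_0-\mu_1)/(n-1)$. Here $\mu_0$ is uniform on the unit square, and $\mu_1$ is uniform on its $n$ diagonal cells of side $1/n$. Consider the symmetric bilinear form
$$\Phi(\mu,\mu')=\iint\big||a-a'|-|b-b'|\big|\,d\mu(a,b)\,d\mu'(a',b').$$
By (2), $\Phi(\mu_0,\mu_0)=\frac4{15}$. The two coordinates differ by at most $1/n$ under $\mu_1$, so (2) also gives $\Phi(\mu_0,\mu_1)\le\frac14+\frac1n$. Since $\Phi(\mu_1,\mu_1)\ge0$,
$$\Phi(\mu,\mu)\ge\frac{\frac4{15}n^2-\frac n2-2}{(n-1)^2}=\frac4{15}+\frac1{30n}-O(n^{-2}).$$
Now apply Proposition 6. Its error term is $O(n^{-10/9})$, because $l\ge n^3$.

*Upper bound.* Let $T_1,\dots,T_n$ be skeletons of $n$ phylogenies, and let $\lambda=\min_{i\ne j}\mathbb E|\rho_{T_i}-\rho_{T_j}|$. By Proposition 1, it suffices to prove
$$\lambda/2\le\tfrac2{15}+\tfrac1{60n}+O(n^{-10/9}). \tag{6}$$
We may assume $\lambda\ge\frac4{15}$.

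*Step 1: an averaging inequality.* Let $\mathcal H$ be the real Hilbert space of functions of $\omega>0$ that are square integrable for the measure $2\,d\omega/(\pi\omega^2)$. For $a\ge0$, let $\kappa(a)\in\mathcal H$ be the function $1-\cos a\omega$. The integral $\frac2\pi\int_0^\infty(1-\cos a\omega)\,\omega^{-2}d\omega=|a|$ and the product formula for cosines give
$$\langle\kappa(a),\kappa(b)\rangle=\min(a,b),\qquad\|\kappa(a)-\kappa(b)\|^2=|a-b| .$$

Equip the functions $L\times L\to\mathcal H$ with the inner product $\mathbb E\langle\cdot,\cdot\rangle$. For a tree $T$ define
$$F_T(x,y)=\kappa(d_T(x,y)/l),\qquad M_T=\mathbb EF_T,$$
$$R_T(x,y)=F_T(x,y)-\mathbb E_{y'}F_T(x,y')-\mathbb E_{x'}F_T(x',y)+M_T .$$
The map $F\mapsto R$ is an orthogonal projection. It sends constants to zero and acts separately at each frequency $\omega$.

For independent copies of $\rho_T$ and $\rho_{T'}$, the expected minimum is $\int G_TG_{T'}$. Hence $\langle M_T,M_{T'}\rangle=\int G_TG_{T'}$, and
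$$\|F_T-F_{T'}\|^2=\mathbb E|\rho_T-\rho_{T'}|,\quad\|M_T-M_{T'}\|^2=\int(G_T-G_{T'})^2,\quad\|F_T-M_T\|^2=V(T).$$

Take any $\nu$ of our trees and any $M\in\mathcal H$. Then
$$\binom\nu2\lambda\le\sum_{i<j}\|F_{T_i}-F_{T_j}\|^2=\nu\sum_i\|F_{T_i}-M\|^2-\Big\|\sum_i(F_{T_i}-M)\Big\|^2 .$$
Projecting the last sum and dividing by $\nu$, we obtain
$$\frac{\nu-1}2\,\lambda\le\sum_i\Big(V(T_i)+\|M_{T_i}-M\|^2\Big)-\frac1\nu\Big\|\sum_iR_{T_i}\Big\|^2. \tag{7}$$

*Step 2: almost all trees are close to paths.* Write $\theta_i=\theta(T_i)$, and let $M_0$ be the common value of $M_Q$ for all paths $Q$ on $L$. Let $c$ be the constant of Proposition 4. By Proposition 5, there is an absolute constant $\theta_0>0$ such that
$$\theta_i\le\theta_0\quad\text{implies}\quad\|M_{T_i}-M_0\|^2\le c\,\theta_i/2 .$$

The nonincreasing functions from $[0,1]$ to $[0,1]$ form a totally bounded set in $L^2$, as rounding them on a fine grid shows. So the trees with $\theta_i>\theta_0$ can be divided into $O(1)$ classes, within each of which $\|M_{T_i}-M_{T_j}\|^2\le c\theta_0/2$.

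Apply (7) to a class of size $\nu$, taking $M=M_{T_j}$ for one of its members. For large $l$, Proposition 4 gives
$$\tfrac2{15}(\nu-1)\le\nu\big(\tfrac2{15}-\tfrac14c\theta_0\big),$$
so $\nu=O(1)$. Discard all these classes.

From now on, $\nu=n-O(1)$ is the number of remaining trees. For them, (7) with $M=M_0$ and Proposition 4 give
$$\frac{\nu-1}2\,\lambda\le\frac{2\nu}{15}-\frac c2\sum_i\theta_i-\frac1\nu\Big\|\sum_iR_{T_i}\Big\|^2+O(n/l). \tag{8}$$
As $\lambda\ge\frac4{15}$, it follows that $\sum_i\theta_i=O(1)$.

*Step 3: the last sum in (8).* Let $Q$ be a path, with $x$ at position $la_x$. For every $\omega$, the matrix
$$\cos\big(\omega(a_x-a_y)\big)=\cos\omega a_x\cos\omega a_y+\sin\omega a_x\sin\omega a_y$$
is positive semidefinite. Double centering preserves this property, so $R_Q$ is negative semidefinite at every frequency. Thus, for any two paths, the inner product of $R_Q$ and $R_{Q'}$ is nonnegative at every frequency.

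With $x,y,x',y'$ independent and uniform, (2) gives
$$\begin{aligned}\|R_Q\|^2&=\mathbb E|a_x-a_y|-2\,\mathbb E\min(|a_x-a_y|,|a_x-a_{y'}|)+\mathbb E\min(|a_x-a_y|,|a_{x'}-a_{y'}|)\\&=\tfrac13-2\cdot\tfrac5{24}+\tfrac15+O(1/l)=\tfrac7{60}+O(1/l).\end{aligned}$$

Let $\Omega=\nu^{1/9}$, and let $\|\cdot\|_\Omega$ be the seminorm that keeps only the frequencies $\omega\le\Omega$. The entries of $R_Q$ are bounded functions of $\omega$, so $\|R_Q\|_\Omega^2\ge\frac7{60}-O(1/\Omega)$. Let $Q_i$ be the path that Proposition 5 assigns to $T_i$. Since the cross terms are nonnegative,
$$\Big\|\sum_iR_{Q_i}\Big\|_\Omega^2\ge\nu\big(\tfrac7{60}-O(\nu^{-1/9})\big).$$

The inequality $|\cos a\omega-\cos b\omega|\le\omega|a-b|$ gives
$$\|R_{T_i}-R_{Q_i}\|_\Omega^2\le\|F_{T_i}-F_{Q_i}\|_\Omega^2\le\Omega\,\mathbb E(\rho_{T_i}-\rho_{Q_i})^2=O(\Omega\,\theta_i^{4/3}).$$
By Hölder's inequality, $\sum_i\theta_i^{2/3}\le\nu^{1/3}(\sum_i\theta_i)^{2/3}=O(\nu^{1/3})$. Hence
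$$\sum_i\|R_{T_i}-R_{Q_i}\|_\Omega=O(\Omega^{1/2}\nu^{1/3})=O(\nu^{1/2-1/9}).$$
The triangle inequality now yields $\frac1\nu\|\sum_iR_{T_i}\|^2\ge\frac7{60}-O(n^{-1/9})$. Substituting into (8), we obtain
$$\frac{\nu-1}2\,\lambda\le\frac2{15}(\nu-1)+\frac1{60}+O(n^{-1/9}).$$
Since $\nu=n-O(1)$, this proves (6). ∎

### Proof of Theorem 3

*(a) Upper bound.* Let $b=\lfloor k/l^2\rfloor$, so that $1\le b\le l$. Draw each phylogeny in the plane. There are at most $4^l$ unlabeled plane shapes. The walk around a shape has $4l-4$ steps and visits each leaf once. Divide it into at most $5l/b$ blocks of at most $b$ consecutive visits. Leaves in the same block are at distance at most $b-1$.

Suppose that two phylogenies have the same shape and put every taxon in the same block. Then each leaf distance differs by at most $2(b-1)$, so their nodal distance is less than $k$. Therefore
$$N(k,l)\le4^l(5l/b)^l\le(40\,l^3/k)^l .$$

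*(a) Lower bound.* Each bijection $\varphi:L\to\{1,\dots,l\}$ defines a path. Fix $\varphi$, and let $\psi$ define a path at distance less than $3k$ from it. By averaging, there is $x\in L$ for which the nonnegative integers
$$e_y=\big||\varphi(x)-\varphi(y)|-|\psi(x)-\psi(y)|\big|$$
sum to at most $6k/l$. The bijection $\psi$ is determined by $x$, $\psi(x)$, the numbers $e_y$, and two signs for each $y$. So the number of such $\psi$ is at most
$$l^2\,4^l\binom{l+\lfloor6k/l\rfloor}{l}\le(Ck/l^2)^l$$
for an absolute constant $C$.

Greedy selection gives at least $l!/(Ck/l^2)^l\ge(l^3/(eCk))^l$ paths with pairwise distances at least $3k$. By Proposition 1, the corresponding caterpillars are $k$-diverse.

*(b)* The upper bound follows from (a). For the lower bound, apply Proposition 6 to independent coordinates, for which $\lambda=\frac4{15}$ by (2). Take $n=\lfloor2^{c'\varepsilon^2l}\rfloor$ with a sufficiently small absolute constant $c'>0$.

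*(c)* Let $n_\pm=\lceil(1\pm C\varepsilon^{1/9})/(60\varepsilon)\rceil$ for a sufficiently large absolute constant $C$. For small $\varepsilon$ we have $n_\pm^3\le\varepsilon^{-3}\le l$. Theorem 2 then gives $K(n_-,l)\ge(\frac2{15}+\varepsilon)l^3>K(n_+,l)$. ∎

### Proof of Theorem 4

For a bounded real random variable $Z$ with independent copy $Z'$, put $\Gamma(Z)=\mathbb E|Z-Z'|$. If $q$ is the quantile function of $Z$, the Cauchy–Schwarz inequality gives
$$\Gamma(Z)=2\int_0^1(2u-1)\big(q(u)-\mathbb EZ\big)\,du\le2\sqrt{\operatorname{Var}(Z)/3}.$$
Since $\big||a|-|b|\big|=|a+b|+|a-b|-|a|-|b|$, a random pair $(X,Y)$ with independent copy $(X',Y')$ satisfies
$$\mathbb E\big||X-X'|-|Y-Y'|\big|=\Gamma(X+Y)+\Gamma(X-Y)-\Gamma(X)-\Gamma(Y). \tag{9}$$

*Upper bound.* Let $X$ and $Y$ be the positions of a random taxon in two paths, divided by $l$. Both have variance at most $\frac1{12}$, and $\Gamma(X)=\Gamma(Y)=\frac13-\frac1{3l^2}$. Hence $\operatorname{Var}(X+Y)+\operatorname{Var}(X-Y)\le\frac13$, and so $\Gamma(X+Y)+\Gamma(X-Y)\le\frac{2\sqrt2}3$.

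By (9), the two paths are at distance at most $\frac{\sqrt2-1}3l^3+O(l)$. Proposition 1 transfers this bound to caterpillars with error $O(l^2)$.

*Lower bound.* Let $(X_1,X_2,X_3)$ be uniform on the sphere inscribed in $[0,1]^3$. By Archimedes' theorem, its projection onto any unit vector is uniform on an interval of length one. Thus each $X_i$ is uniform on $[0,1]$, and each $X_i\pm X_j$ with $i\ne j$ is uniform on an interval of length $\sqrt2$. The value of (9) is therefore $\frac23(\sqrt2-1)$ for each pair, and Proposition 6 gives the three caterpillars.

Finally, a balanced phylogeny is at distance $\frac16l^3-O(l^2\log l)$ from every caterpillar, as in the proof of Theorem 1. Adding one gives the bound on $K(4,l)$. ∎

### Proof of Proposition 1

The first two statements are immediate from the construction. For an internal vertex $v$ of $P$, let $A_v=\{x_i,\dots,x_j\}$ be the set of leaves below it. On pairs of distinct taxa, $\mathit{ND}_P=2+\sum_v\delta_{A_v}$, where the root contributes $\delta_L=0$.

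In $\hat P$, the edge above $v$ separates $A_v\setminus\{x_j\}$ from the other vertices. Removing one element from a set $A$ changes $\delta_A$ on exactly $l-1$ pairs, each by one. There are $l-1$ internal vertices, so $\|\mathit{ND}_P-2-d_{\hat P}\|_1\le(l-1)^2$. The last claim follows by the triangle inequality. ∎

### Proof of Proposition 2

Root $T$ at a centroid, so that every branch at the root has at most $\lfloor l/2\rfloor$ vertices. The *cluster* of a nonroot vertex consists of that vertex and its descendants. Then $d_T$ is the sum of $\delta_A$ over the $l-1$ clusters $A$. A cluster of size $i$ contains $i-1$ smaller clusters, so the $i$-th smallest cluster of a branch has size at most $i$.

Give each position $p\in\{1,\dots,l-1\}$ the capacity $\min(p,l-p)$. Partition the positions into intervals, one for each branch, of length equal to the size of that branch.

Let $J$ be such an interval and let $i\le|J|$. We claim that at most $i-1$ positions of $J$ have capacity less than $i$. These positions lie in $[1,i-1]\cup[l-i+1,l-1]$. If $J$ meets at most one of these two sets, the claim is clear. Otherwise $J$ contains $[i,l-i]$, and their number is at most
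$$|J|-(l-2i+1)\le2i-1-l/2\le i-1 .$$

Thus the $i$-th smallest capacity in $J$ is at least $i$. We can therefore place the clusters of each branch on its interval, one per position, without exceeding any capacity. If $l$ is even, also place the empty set at position $l$.

Let $A_j$ and $B_j$ be the sets at positions $j$ and $j+\lfloor l/2\rfloor$. They have sizes at most $j$ and $\sigma-j$. No interval contains both positions, so the two sets are disjoint. ∎

### Proof of Proposition 3

Put
$$\alpha=|A\setminus(A'\cup B')|,\quad\gamma=|B\setminus(A'\cup B')|,\quad\alpha'=|A'\setminus(A\cup B)|,\quad\gamma'=|B'\setminus(A\cup B)|,$$
$$e=|A\cap A'|,\qquad f=|B\cap B'|,\qquad g=|A\cap B'|,\qquad h=|B\cap A'| .$$
Exactly $z=\alpha+\gamma+\alpha'+\gamma'$ taxa lie in an odd number of the four sets. The value of $w$ is odd precisely on the $z(l-z)$ pairs that contain one such taxon, and there $|w|=1$.

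We have $w=2$ precisely on the pairs between $A$ and $B$ that neither $A'$ nor $B'$ separates. There are $\alpha\gamma+eh+gf$ of them. Similarly, $w=-2$ on $\alpha'\gamma'+eg+hf$ pairs. Hence
$$\|w\|_1=z(l-z)+2\big(\alpha\gamma+\alpha'\gamma'+(e+f)(g+h)\big).$$

*(a)* Define $\xi=\alpha+\alpha'-s$, $\zeta=\gamma+\gamma'-r$, $\iota=2\sigma-l\in\{0,1\}$, and
$$S_1=(s-\alpha)(r-\gamma')-g(e+f),\qquad S_2=(s-\alpha')(r-\gamma)-h(e+f).$$
Since $s-\alpha\ge e+g$ and $r-\gamma'\ge f+g$, we have $S_1\ge g^2$. Likewise $S_2\ge h^2$. Expanding, and using $z=\sigma+\xi+\zeta$, gives
$$\alpha\gamma+\alpha'\gamma'+(e+f)(g+h)=sr+\xi\zeta-S_1-S_2,$$
$$z(l-z)=\sigma(l-\sigma)-\iota(\xi+\zeta)-(\xi+\zeta)^2 .$$
As $s(l-s)+r(l-r)=\sigma(l-\sigma)+2sr$, the slack equals
$$\xi(\xi+\iota)+\zeta(\zeta+\iota)+2S_1+2S_2. \tag{10}$$
The numbers $\xi$ and $\zeta$ are integers, so all four terms are nonnegative.

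*(b)* By (10), each of $|\xi|,|\zeta|,g,h$ is $O(\beta^3l)$. Therefore
$$(\alpha'-\xi)(\gamma-\zeta)=(s-\alpha)(r-\gamma')=S_1+g(e+f)=O(\beta^3l^2).$$
So $\alpha'\gamma=O(\beta^3l^2)$, and in the same way $\alpha\gamma'=O(\beta^3l^2)$.

Suppose that $\gamma\ge\gamma'$. Since $\gamma+\gamma'=r+\zeta$, we have $\gamma\ge\beta l/3$ for large $l$. We then obtain, in turn,
$$\alpha'=O(\beta^2l),\qquad\alpha=s-O(\beta^2l)\ge\beta l/2,\qquad\gamma'=O(\beta^2l),\qquad\gamma=r-O(\beta^2l).$$
It follows that $e+g\le s-\alpha$ and $f+h\le r-\gamma$ are $O(\beta^2l)$. Hence $|A'|+|B'|=O(\beta^2l)$.

The number of pairs separated by $A$ or $B$ is $\sigma(l-\sigma)+sr+O(\beta^2l^2)$. All but $O(\beta^2l^2)$ of them avoid $A'\cup B'$ and so have $w>0$. Since $\sigma(l-\sigma)\ge\frac12\binom l2$ and $sr\ge\beta l^2/4$, the function $w$ is positive for large $l$. If $\gamma<\gamma'$, the symmetric argument shows that $w$ is negative. ∎

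### Proof of Proposition 4

We may assume that $l$ is large. Let $m$ be the diameter of $T$. Let $p_t$ and $q_t$ count the unordered pairs at distance exactly $t$ and greater than $t$, respectively.

Let $1\le t\le m$. A path of length greater than $t$ has two distinct end subpaths of length $t$, and it is the smallest subtree containing both. Hence
$$q_t\le\binom{p_t}2 .$$

For $0\le t\le m$ put $u_t=\sqrt{2q_t}/l$, so that $G_T=u_t^2$ on $[t/l,(t+1)/l)$. For $1\le t\le m$, the last inequality and $p_t\ge1$ give $p_t\ge lu_t+\frac12$. Therefore
$$(lu_{t-1})^2=(lu_t)^2+2p_t\ge(lu_t+1)^2 .$$
Thus $u_{t-1}\ge u_t+1/l$. Also $u_0<1$ and $u_m=0$.

The intervals $(u_t-1/l,u_t]$, for $0\le t<m$, are consequently disjoint subsets of $[0,1]$. Let $\Psi$ be the complement of their union in $[0,1]$. Its measure is $|\Psi|=1-m/l$. We have
$$\mathbb E\rho_T=\frac1l\sum_{t<m}u_t^2,\qquad V(T)=\frac1l\sum_{t<m}u_t^2(1-u_t^2).$$
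Compare each term with the integral over its interval. Since $\int_0^1u^2du=\frac13$ and $\int_0^1u^2(1-u^2)du=\frac2{15}$, we get
$$\theta(T)=\int_\Psi u^2\,du+O(1/l),\qquad\frac2{15}-V(T)=\int_\Psi u^2(1-u^2)\,du+O(1/l). \tag{11}$$
It suffices to bound the first integral by a constant multiple of the second, up to $O(1/l)$.

*Case 1: $m<2l/3$.* The set $\Psi\cap[\frac1{12},\frac{11}{12}]$ has measure at least $\frac16$. So the second integral is at least a positive absolute constant, while the first is at most $\frac13$.

*Case 2: $m\ge2l/3$.* We first show that $p_j\ge l-j$ for $1\le j\le m/2$. A longest path contains $m+1-j$ pairs at distance $j$. From each vertex $x$ outside it, walk $j$ steps toward its farther end. The vertex reached is strictly closer to the longest path than $x$ is. So these $l-m-1$ further pairs are distinct, which proves the claim.

Let $s=\lceil l/6\rceil$ and $t=\lfloor l/3\rfloor$. Summing over $s<j\le t$ gives
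$$u_s^2-u_t^2\ge\big(\tfrac56\big)^2-\big(\tfrac23\big)^2-O(1/l)=\tfrac14-O(1/l).$$
Put $a=|\Psi\cap[u_s,1]|$ and $b=|\Psi\cap[u_t,u_s]|$. Then $u_s=1-s/l-a$ and $u_t=1-t/l-a-b$, so
$$u_s^2-u_t^2=\big(\tfrac16+b\big)\big(\tfrac32-2a-b\big)+O(1/l)\le\tfrac14-\tfrac a3+\tfrac{3b}2+O(1/l).$$
Hence $a\le5b+O(1/l)$.

Let $I=\int_{\Psi\cap[0,u_s]}u^2du$. Since $u_t\ge(m-t)/l\ge\frac13$, we have $b\le9I$. Since $u_s\le\frac56$, we have $1-u^2\ge\frac{11}{36}$ on $[0,u_s]$. Therefore
$$\int_\Psi u^2du\le I+a\le46I+O(1/l),\qquad\int_\Psi u^2(1-u^2)\,du\ge\tfrac{11}{36}I .$$
This gives the required bound. ∎

### Proof of Proposition 5

Keep $m$ and $\Psi$ from the previous proof. We have $\int_\Psi u^2du\ge|\Psi|^3/3$ and $\theta\ge1/l$. So (11) gives
$$1-m/l=O(\theta^{1/3}). \tag{12}$$

Let $v_0,\dots,v_m$ be a longest path. For $x\in L$, let $v_{j(x)}$ be its nearest vertex on this path, at distance $h(x)$. Let $Q$ list $L$ in nondecreasing order of $j(x)$.

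Both $d_T(x,y)$ and $d_Q(x,y)$ lie between $|j(x)-j(y)|$ and $|j(x)-j(y)|+l-m-1$. By (12), this proves the first estimate.

Next we show that
$$\mathbb E|\rho_T-\rho_Q|=O(\theta). \tag{13}$$
If $m<l/2$, then (12) bounds $\theta$ below by a positive constant, and (13) is trivial. So let $m\ge l/2$.

Let $x$ lie outside the longest path. Then $j(x)\ge h(x)$ and $m-j(x)\ge h(x)$, since otherwise there would be a longer path. The triples $\{x,v_i,v_{i'}\}$ with $i<j(x)<i'$ lie on no common path, and there are $j(x)(m-j(x))\ge h(x)m/2$ of them. Hence $\tau(T)\ge\frac l4\sum_xh(x)$, and (1) gives $\sum_xh(x)\le2\theta l^2$.

Since $d_T(x,y)-d_Q(x,y)\le h(x)+h(y)$ and $\mathbb E\rho_Q\le\frac13$,
$$\mathbb E|\rho_T-\rho_Q|=\mathbb E(\rho_Q-\rho_T)+2\,\mathbb E(\rho_T-\rho_Q)_+\le\theta+\frac4{l^2}\sum_xh(x)\le9\theta .$$
This proves (13). Multiplying it by the first estimate gives the second.

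Finally, let $\eta=\max|\rho_T-\rho_Q|$. Each value of $d_Q$ has probability at most $2/l$, so
$$|G_T(t)-G_Q(t)|\le\Pr\big[|\rho_Q-t|\le\eta\big]=O(\eta+1/l)=O(\theta^{1/3}).$$
Also $\int|G_T-G_Q|\le\mathbb E|\rho_T-\rho_Q|=O(\theta)$. The product of these two bounds gives the third estimate. ∎

### Proof of Proposition 6

Draw an independent copy $X(x)$ of $X$ for each $x\in L$. Let $Q_i$ be the path that orders $L$ by $X_i(x)$. Put $\eta=4\sqrt{(\ln n)/l}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990), the empirical distribution function of $l$ independent samples is uniformly within $\eta$ of the true one, except with probability at most $2e^{-2l\eta^2}$. When this holds for coordinate $i$, every $d_{Q_i}(x,y)/l$ is within $2\eta$ of $|X_i(x)-X_i(y)|$.

For $i\ne j$, the quantity
$$Z_{ij}=\frac1{l^2}\sum_{(x,y)\in L\times L}\big||X_i(x)-X_i(y)|-|X_j(x)-X_j(y)|\big|$$
has mean at least $\lambda-1/l$. Changing one of the $l$ samples changes it by at most $2/l$. By the bounded differences inequality (McDiarmid 1989), it falls more than $\eta$ below its mean with probability at most $e^{-l\eta^2/2}$.

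The total failure probability is at most $2n\cdot n^{-32}+n^2\cdot n^{-8}<1$. So for some outcome, all pairs $i\ne j$ satisfy
$$2D(Q_i,Q_j)/l^3\ge\lambda-5\eta-1/l .$$
Proposition 1 turns these paths into the required caterpillars. ∎
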